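# The Price of a Deconfounding Score: When Feature Representations Are Minimax Optimal under Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak overlap has two standard remedies. One replaces inverse propensity weights with balancing weights. The other keeps propensity weighting, but applies it to a representation of the covariates that has better overlap, such as a deconfounding score. We determine when the second remedy is as good as the first, for arbitrary covariate distributions and compact, symmetric, convex classes of outcome models. Adjusting for a representation attains the minimax risk up to a constant, at every sample size and every degree of overlap, if and only if the class is closed under monotone Lipschitz links up to constants. For classes that are exactly closed, any weight can be converted into a scalar score with no worse overlap and at most twice the worst-case bias, and the factor two is sharp. For general classes we give the exact conversion factor. The scores use no outcome data and can be learned from covariates alone. When closure fails, even a representation chosen with knowledge of the outcome model can lose a polynomial factor in the sample size.

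## 1 Introduction

Adjusting for covariates is difficult when they nearly determine treatment. Inverse propensity weights are then extreme, and estimators that use them are unstable. The problem tends to grow with the number of covariates (D'Amour et al., 2021).

D'Amour and Franks (2021) proposed to address this with *deconfounding scores*, which are reductions of the covariates that improve overlap and leave the estimand unchanged. They found a family of such scores for Gaussian covariates and single-index models. In simulations, weighting on these scores sometimes beat balancing weights and sometimes lost to them. They left open how to construct the scores in general, and what the scores do to the finite-sample behavior of estimators.

Behind both questions is a basic one: how good can this approach be? Balancing weights may be any function of the covariates. The weights that come from a representation must be the actual odds of treatment given that representation. This makes them interpretable, since they compare treated and control units within strata whose overlap can be inspected. It is also a restriction, and it could be costly.

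We show that the cost is governed by one property of the class of outcome models: whether it remains in the class, up to constants, after a monotone link is applied. With this property, a scalar score matches the best of all estimators up to a constant. Without it, no choice of representation can guarantee this.

Our contributions are as follows.

- We convert arbitrary weights into a scalar score with no worse overlap (Theorem 1), and find the exact factor by which the bias may have to grow (Theorem 2).
- We give a necessary and sufficient condition for representations to be minimax optimal among all estimators (Theorem 3).
- For classes closed under links, we show that minimax balancing weights are exactly averages of the propensity weights of a scalar score (Theorem 4).
- We show that the scores can be learned from covariates alone (Theorem 5), and give an example with a polynomial gap in rates (Proposition 2).

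## 2 Preliminaries

### 2.1 Problem Setup and Notation

Each unit has covariates $X$ in a Polish space $\mathcal X$, a binary treatment $T$, and an outcome $Y=Y(T)$. We assume $Y(0)\perp T\mid X$. Write $P_t$ for the law of $X$ given $T=t$, and $E_t$ for expectation in that group. The average treatment effect on the treated (ATT) is
$$\tau=E_1[Y]-\theta,\qquad \theta=E_1[m(X)],\qquad m(X)=E[Y(0)\mid X].$$
Only $\theta$ is affected by overlap, so it is our target. The effect on the controls can be handled symmetrically with a second score, and the two together give the average treatment effect. Unless stated otherwise, $P_0$ and $P_1$ are arbitrary and may even be mutually singular.

An *outcome class* $\mathcal M$ is a nonempty convex set of bounded measurable functions that is closed under negation and under adding constants. The main example is the unit ball of a seminorm that vanishes on constants. We call $\mathcal M$ *compact* if $\{m\in\mathcal M:m(x_0)=0\}$ is compact in the supremum norm, where $x_0$ is any fixed point. We write $\operatorname{osc}(m)=\sup m-\inf m$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken in the control group.

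### 2.2 Weights, Representations and Overlap

A *weight* is a function $w\in L^2(P_0)$ with $E_0[w]=1$. It may be negative. Its imbalance at $m$ and its worst-case bias are
$$b(w,m)=E_1[m]-E_0[wm],\qquad B(w)=\sup_{m\in\mathcal M}b(w,m).$$

A *representation* is a variable $Z=d(X,U)$ whose treated law is absolutely continuous with respect to its control law. Here $U$ is independent noise. The Gaussian scores of D'Amour and Franks also contain such noise, supplied by a direction orthogonal to both indices. Remark 1 shows how to remove $U$. The density ratio of $Z$ is the *reduced propensity weight*
$$r_d=\frac{P(T=0)}{P(T=1)}\cdot\frac{P(T=1\mid Z)}{P(T=0\mid Z)}.$$
Define $b(d,m)$ and $B(d)$ by putting $r_d$ in place of $w$. Adjusting for $Z$ yields the estimand $\tau+b(d,m)$. Thus $d$ is a deconfounding score for $m$ exactly when $b(d,m)=0$, and $B(d)$ measures how nearly it deconfounds the whole class.

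We use three elementary facts.

1. Since $r_d\ge0$ and $E_0[r_d]=1$, we have $|b(d,m)|\le\operatorname{osc}(m)$.
2. If $r=dP_1/dP_0$ exists, then $r_d=E_0[r\mid Z]$ and
$$b(d,m)=E_0\big[\operatorname{Cov}_0(m,r\mid Z)\big].\tag{1}$$
This is the bias formula of D'Amour and Franks, in the form given by Clivio et al. (2026). It shows that $b(d,m)\ge0$ when $m$ and $r$ are nondecreasing functions of a common variable.
3. A *mixture* draws one of several representations at random and reports both the choice and its value. Mixing averages $b(d,m)$ and $E_0f(r_d)$. Passing $Z$ through a further random map replaces $r_d$ by a conditional expectation.

Overlap is usually summarized by $\|r_d\|_2$, which controls variance, or by $\|r_d\|_\infty$, which expresses strict overlap. To treat both, write $r_d\preceq W$ if $E_0f(r_d)\le E_0f(W)$ for every nondecreasing convex $f:[0,\infty)\to[0,\infty)$. For a constant $W=M$, this means $r_d\le M$.

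## 3 Related Work

Propensity scores (Rosenbaum and Rubin, 1983) and prognostic scores (Hansen, 2008) are the classical deconfounding scores. Hahn and Herren (2022) study a coarsening that combines them. Representations have also been learned by penalizing imbalance (Shalit et al., 2017) or a bound on confounding bias (Clivio et al., 2024). The closest work is Clivio et al. (2026). They relate $\|r_d\|_2^2$ to the efficiency bound, and show that the prognostic score minimizes it within the Gaussian linear family of D'Amour and Franks. That result compares certain linear scores with one another, for one outcome model. Here we compare all representations with all estimators, without distributional assumptions.

Balancing weights trade worst-case imbalance against variance (Zubizarreta, 2015; Athey et al., 2018; Kallus, 2020; Hirshberg and Wager, 2021). Their near-optimality over convex classes goes back to Donoho (1994); see Armstrong and Kolesár (2021) for treatment effects. We use the dual description of Bruns-Smith and Feller (2022). Appendix D repeats the short arguments for these known facts in the form we need.

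Reduced propensity weights can also be viewed as calibrated weights. Gopalan et al. (2021) construct partitions whose weights balance a class of tests. Calibration has since been used to prove dense model, hardcore and pseudoentropy theorems (Casacuberta et al., 2024, 2025; Hu and Vadhan, 2025). Such arguments typically pass to a class of functions that grows as the tolerated error shrinks. We keep the class fixed, find the exact multiplicative loss, and prove a converse. Our separation step follows the proofs of the dense model theorem by Reingold et al. (2008) and Gowers (2010). Lemma 2 uses isotonic pooling, which van der Laan et al. (2025) apply to inverse propensity weights.

## 4 From Balancing Weights to Deconfounding Scores

### 4.1 Beyond a Single Outcome Model

The condition $b(d,m)=0$ involves the unknown $m$, so finding a deconfounding score appears to require solving the original problem. Over a convex class this difficulty disappears.

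**Proposition 1 (One Score for All Outcome Models).** *Let $W\ge0$ satisfy $E_0W\ge1$ and $\|W\|_2<\infty$, and let $\mathcal D=\{d:r_d\preceq W\}$. For every outcome class,*
$$\min_{d\in\mathcal D}B(d)=\sup_{m\in\mathcal M}\inf_{d\in\mathcal D}|b(d,m)|=\sup_{m\in\mathcal M}\inf_{d\in\mathcal D}b(d,m).$$
*The minimum is attained by a scalar representation.*

The proof is in Appendix A. In the worst case, an oracle that is told $m$ does no better than a score fixed in advance. For example, suppose that each $m\in\mathcal M$ has a prognostic score whose reduced propensity weight is at most $M$. Then a single scalar score with weight at most $M$ exactly deconfounds all of $\mathcal M$, even if $X$ itself has no overlap.

### 4.2 Closure under Links

A *link* is a nondecreasing, 1-Lipschitz function $\phi:\mathbb R\to[0,\infty)$. A *hinge* is a link of the form $(x-t)_+$. We say that $\mathcal M$ is *closed under links* if $\phi(m)\in\mathcal M$ for every $m\in\mathcal M$ and every link $\phi$. The following constants measure approximate closure.

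**Definition 1.** For $C\ge1$, the *link constant* $L(C)$ is the infimum of those $\ell>0$ such that, for every $m\in\mathcal M$ and every link $\phi$, some $g\in\ell\mathcal M$ satisfies
$$\phi(m)\le g\le C\phi(m)\quad\text{on }\mathcal X.$$
The *hinge constant* $\Lambda(C)$ is defined in the same way using only hinges. The infimum of the empty set is $\infty$.

Many nonparametric classes are closed under links, so that $L(1)\le1$. Examples are Lipschitz and Hölder classes of order at most one in any metric, functions of bounded oscillation or bounded total variation, and the unit balls of gradient and graph Laplacian penalties.

Other familiar classes have $\Lambda(C)=L(C)=\infty$ for every $C$. Suppose that all members are differentiable at an interior point $x_0$ of a Euclidean domain, and that some member has $\nabla m(x_0)\ne0$. A function $g$ lying between $(m-m(x_0))_+$ and a multiple of it has a minimum at $x_0$. If it is differentiable there, then $\nabla g(x_0)=0$, which contradicts the lower bound on $g$. This covers linear models, smooth kernel classes, and Hölder classes of order above one.

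**Theorem 1 (Conversion).** *Let $\mathcal M$ be an outcome class, let $C\ge1$, and let $w$ be a weight with $B(w)<\infty$.*

*(a) If $L(C)<\infty$, there is a scalar representation with*
$$r_d\preceq C|w|\qquad\text{and}\qquad B(d)\le2L(C)B(w).$$

*(b) If $\Lambda(C)<\infty$ and $w$ is bounded, there is a scalar representation with*
$$r_d\le C\|w\|_\infty\qquad\text{and}\qquad B(d)\le\Lambda(C)B(w).$$

For a class closed under links, take $C=1$. Part (a) gives one score whose weights are no larger than $w$ in every $L^p$ norm, with at most twice the bias. Part (b) matches any cap on the weights with no increase in bias.

The proof is in Appendix B. By Proposition 1, it is enough to handle one $m$ at a time. We view $w$ as a plan for transporting treated mass between levels of $m$, and discard the moves that make the weights more dispersed. A representation cannot see treatment, so it must carry out each remaining move by exchanging units between two levels. The exchange also displaces controls, which accounts for the factor two.

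**Remark 1.** Suppose that $\mathcal M$ is compact and $P_0,P_1$ have no atoms. Then the scores can be made deterministic and finite-valued, with the same overlap bounds and an arbitrarily small increase in bias.

First round $Z$ to finitely many cells. This replaces $r_d$ by a conditional expectation, which converges to $r_d$ in $L^1$ as the cells are refined. Next use the theorem of Dvoretzky et al. (1951): given finitely many finite atomless measures, any random map to a finite set can be replaced by a deterministic map with the same image measures. Apply it to $P_0$, $P_1$ and the measures $m_jP_0$, where the nonnegative functions $m_j$ form a finite net of $\mathcal M$ in oscillation. Fact 1 controls the remaining outcome models.

### 4.3 The Exact Price

Let $\Pi_2(C)$ be the infimum of those $K$ with the following property: for all $P_0,P_1$ and every weight $w$, some representation satisfies
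$$\|r_d\|_2\le C\|w\|_2\qquad\text{and}\qquad B(d)\le KB(w).$$
Define $\Pi_\infty(C)$ likewise, using $\|\cdot\|_\infty$ and bounded weights. These are the prices, in bias, of requiring weights to come from a representation.

**Theorem 2 (Exact Price).** *For every compact outcome class and every $C\ge1$,*
$$\Pi_2(1)=2L(1),\qquad \Pi_\infty(C)=\Lambda(C),\qquad L(4C^2)\le\Pi_2(C)\le2L(C),$$
*with infinite values allowed.*

The proof is in Appendix C. The examples used for the lower bounds have positive weights and satisfy the usual overlap condition, so the price is not an effect of extrapolating with negative weights. Each example uses a single outcome model. The bounds therefore also apply to representations that depend on $m$, including prognostic scores.

## 5 Minimax Estimation with Deconfounding Scores

In this section $\mathcal M$ is compact and its members have oscillation at most one. We observe $n\ge2$ independent controls with $X_i\sim P_0$ and $Y_i=m(X_i)+\xi_i$, where the $\xi_i$ are independent standard normal errors. Other scales change only the constants. The covariate distributions are treated as known until Section 5.3. The minimax risk over all estimators is
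$$R_n^*=\inf_{\hat\theta}\sup_{m\in\mathcal M}E(\hat\theta-\theta)^2.$$

Let $W_i$ be the value of $w$, or of $r_d$, for unit $i$. We use the centered weighting estimator
$$\hat\theta=\bar Y+\frac1{n-1}\sum_{i=1}^n(W_i-\bar W)(Y_i-\bar Y),$$
and write $R_n(w)$ or $R_n(d)$ for its worst-case risk. Its mean is $E_0[Wm]$. Appendix D shows that
$$\|W\|_2^2/n\le\operatorname{Var}(\hat\theta)\le6\|W\|_2^2/n.\tag{2}$$
The efficiency bound for the estimand that adjusts for $Z$ obeys the same kind of lower bound (Clivio et al., 2026), so this dependence on overlap is not special to our estimator.

### 5.1 A Necessary and Sufficient Condition

**Theorem 3 (Minimax Optimality).** *The following are equivalent.*

*(i) $L(C)<\infty$ for some $C\ge1$.*

*(ii) There is a finite $K$ such that $\inf_dR_n(d)\le KR_n^*$ for all $P_0$, $P_1$ and $n\ge2$.*

*Under (i), a scalar score achieves $K=120\{L(C)^2+3C^2\}$. If (i) fails, the ratio of risks is unbounded even when $d$ may depend on the true $m$.*

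The proof is in Appendix D. For classes closed under links, the constant is universal. It does not depend on the class, the dimension, the sample size or the degree of overlap.

### 5.2 Balancing Weights as Averaged Propensity Weights

For $\lambda>0$, the *minimax balancing weight* $w_\lambda$ minimizes $B(w)+\lambda\operatorname{Var}_0(w)$. Its definition involves no representation. Under link closure, it nevertheless comes from one.

**Theorem 4.** *Suppose that $\mathcal M$ is closed under links and $P_1\ll P_0$. For every $\lambda>0$, there is a scalar representation such that*
$$w_\lambda(X)=E_0[r_d\mid X].$$
*In particular, $b(d,m)=b(w_\lambda,m)$ for every bounded $m$.*

The proof is in Appendix E. For these classes, the minimax balancing estimator is obtained by weighting on a randomized score and then averaging over the randomization.

### 5.3 Learning the Score from Covariates

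Let $\|\cdot\|$ be either $\|\cdot\|_2$ or $\|\cdot\|_\infty$, and fix an overlap budget $M\ge1$. Let $\beta$ be the infimum of the bias bound in the corresponding part of Theorem 1, over all pairs $(w,C)$ to which that part applies and for which $C\|w\|\le M$.

**Theorem 5.** *Let $\delta,\alpha\in(0,1/2)$, and suppose that $\mathcal M$ has a $\delta$-net in oscillation with $J$ elements. There is a universal constant $c$ and a procedure that uses only $N\ge(M/\delta)^c\log(J/\alpha)$ covariate draws from each group, and returns a representation satisfying*
$$\|r_d\|\le M+\delta\qquad\text{and}\qquad B(d)\le\beta+7\delta$$
*with probability at least $1-\alpha$.*

Both guarantees refer to the population, and neither requires a model for the propensity score. The procedure, given in Appendix F, stratifies on each member of the net and then mixes these stratifications by solving a matrix game.

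## 6 An Example: Saturation at One Derivative

The converse in Theorem 3 lets the covariate distributions vary. A gap also appears for one fixed pair.

Let $\mathcal X=[0,1]$, let $P_1$ be uniform, and let $P_0$ have density $(\kappa+1)x^\kappa$ with $\kappa>1$. For $s>0$, put $j=\lceil s\rceil-1$. Let $\mathcal M_s$ contain the functions whose derivatives of orders $1,\dots,j$ are bounded by one, and whose $j$th derivative is $(s-j)$-Hölder with constant one.

**Proposition 2.** *Let $a(s)=(2s+2)/(2s+1+\kappa)$. Over $\mathcal M_s$, as $n\to\infty$,*
$$R_n^*\asymp n^{-a(s)},\qquad\inf_dR_n(d)\asymp n^{-a(\min\{s,1\})}.$$

*Proof.* Put $\delta=n^{-1/(2s+1+\kappa)}$, and let $\chi\ge0$ be a smooth bump supported in $(0,1)$. A small constant multiple $m$ of $\delta^s\chi(x/\delta)$ lies in $\mathcal M_s$ and satisfies $E_0m^2\le1/n$ and $E_1m\asymp\delta^{s+1}$. The two-point bound (7) in Appendix D gives $R_n^*\gtrsim\delta^{2s+2}$.

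For the upper bound, choose a polynomial $\psi$ with $\int_1^2\psi(t)t^i\,dt=\int_0^1t^i\,dt$ for $0\le i\le j$. Define $w$ by giving $wP_0$ the Lebesgue density
$$1\{x>\delta\}+\psi(x/\delta)1\{\delta<x\le2\delta\}.$$
Taylor's theorem gives $B(w)\lesssim\delta^{s+1}$, and $\|w\|_2^2\lesssim\delta^{1-\kappa}$. By (2), $R_n(w)\lesssim\delta^{2s+2}$.

For $s\le1$, Theorem 3 gives the rate for representations. For $s>1$, the upper bound follows from $\mathcal M_s\subset\mathcal M_1$. For the lower bound, take $m(x)=-x$, $\eta=n^{-1/(3+\kappa)}$ and $h(x)=(\eta-x)_+$, so that $\|h\|_2\le n^{-1/2}$. Both $m-h$ and $r$ are nonincreasing in $x$. By (1) and the Cauchy–Schwarz inequality,
$$b(d,m)\ge b(d,h)\ge\eta^2/2-\|r_d\|_2/\sqrt n.$$
By (2), the risk of every $d$ at this $m$ is at least $\eta^4/8=n^{-a(1)}/8$. ∎

Balancing weights approach the parametric rate as smoothness grows, while representations gain nothing beyond the first derivative. The obstruction is a linear outcome model, whose prognostic score is $X$ itself.

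## 7 Discussion

Over convex outcome classes, closure under links decides whether anything is lost by improving overlap through a representation. For Lipschitz-type classes, the loss is at most a constant, and the optimal weights are themselves averaged propensity weights. For linear and smooth classes, the loss is unbounded, and no better learning algorithm can remove it.

The lower bounds concern the estimand that adjusts for $Z$. They do not prevent fitting a smooth outcome model as well. If a fixed pilot $\hat m$ is used in an augmented estimator, the imbalance becomes $b(d,m-\hat m)$, and our results apply to the class of possible residuals.

Several questions remain. The procedure in Theorem 5 searches over a net and may need many more covariate draws than outcomes, so an efficient version would be useful. We have bounded $\Pi_2(C)$ for $C>1$ but have not computed it exactly. Finally, our arguments rely on convexity, and do not cover nonconvex classes such as single-index models with an unknown index and link.

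## Appendix A. Proof of Proposition 1

The set $\mathcal D$ contains the constant representation. Let $\beta=\sup_m\inf_{d\in\mathcal D}b(d,m)$. Since $\mathcal M$ is symmetric,
$$\beta\le\sup_m\inf_d|b(d,m)|\le\inf_dB(d).$$
It remains to find a scalar $d\in\mathcal D$ with $B(d)\le\beta$, and we may assume $\beta<\infty$.

**Finitely many models.** Let $m_1,m_2,\dots$ be dense in $\mathcal M$ in $L^2(P_0+P_1)$. By mixing, the vectors $(b(d,m_j))_{j\le J}$ with $d\in\mathcal D$ form a convex set. Suppose this set misses $\{x:\max_jx_j<\beta+1/J\}$. Separation then gives a probability vector $\nu$ such that
$$b\Big(d,\sum_j\nu_jm_j\Big)\ge\beta+1/J\quad\text{for all }d\in\mathcal D.$$
This is impossible because $\sum_j\nu_jm_j\in\mathcal M$. Hence some $d_J\in\mathcal D$ has $b(d_J,m_j)<\beta+1/J$ for all $j\le J$.

**The limit.** Let $\pi_J$ be the law of $(X,r_{d_J})$ when $X\sim\bar P=(P_0+P_1)/2$. The event $r_{d_J}>t$ has control probability at most $1/t$ and treated probability at most $\|W\|_2^2/t$. The laws are therefore tight, and a subsequence converges weakly. The limit has first marginal $\bar P$, and its conditional law given $X$ defines a scalar $Z=d(X,U)$.

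Along this subsequence, $\int a(x)g(z)\,d\pi_J$ converges to the corresponding integral under the limit, for bounded measurable $a$ and bounded continuous $g$. To see this, approximate $a$ in $L^1(\bar P)$ by bounded continuous functions. Since $dP_t/d\bar P$ is bounded, the same convergence holds in each group. In the control group it extends to continuous $g$ of linear growth, because $\|r_{d_J}\|_2\le\|W\|_2$.

For bounded continuous $g$, the identity $E_1g(r_{d_J})=E_0[r_{d_J}g(r_{d_J})]$ now passes to the limit. Thus $d$ is a representation with $r_d=Z$. The imbalances also converge, so $b(d,m_j)\le\beta$ for every $j$. Continuity of $b(d,\cdot)$ on $L^2(P_0+P_1)$ gives $B(d)\le\beta$. Finally, $r_d\preceq W$ by lower semicontinuity of $E_0f$ under weak convergence. ∎

## Appendix B. Proof of Theorem 1: Swapping and Pooling

Let $u=u(X)$ take the values $u_1>\dots>u_k$, with control probabilities $p_i$ and treated probabilities $q_i$. Both lemmas produce representations that depend on $X$ only through $u$ and take at most $k+1$ values.

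**Lemma 1 (Swapping).** *Let $W\ge0$ with $1\le E_0W<\infty$. Suppose that $E_1\phi(u)-E_0[W\phi(u)]\le\varepsilon$ for every link $\phi$. Then some representation has $r_d\preceq W$ and $b(d,u)\le2\varepsilon$.*

*Proof.* **Step 1: transport.** Choose $v_i\in[0,E_0(W\mid u=u_i)]$ with $\sum_ip_iv_i=1$, filling the levels from the largest $u_i$ downward. Set $v_i=0$ if $p_i=0$. Then
$$\sum_{u_i>t}p_iv_i=\min\{1,E_0[W;u>t]\}.$$
Let $\Delta(t)=\sum_{u_i>t}(q_i-p_iv_i)$. Wherever $\Delta(t)>0$, it equals $P_1(u>t)-E_0[W;u>t]$. Applying the hypothesis to the link $\phi(x)=\int_{-\infty}^x1\{\Delta(t)>0\}\,dt$ gives $\int\Delta_+\le\varepsilon$.

Call $i$ a *source* if $q_i>p_iv_i$, and call $j$ a *sink* if $q_j<p_jv_j$. Every sink has $p_j>0$. Let $F_{ij}$ be the quantile coupling of the excess masses at sources with the deficits at sinks. The mass it carries downward across $t$ is $\Delta(t)_+$, so
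$$\sum_{i,j}F_{ij}(u_i-u_j)_+\le\varepsilon.\tag{3}$$

**Step 2: thinning.** Consider flows $0\le G\le F$ with $G_{ij}=F_{ij}$ whenever $p_i=0$. For $p_i>0$, put $r_i=q_i/p_i$ and define $y_i$ by
$$p_iy_i=q_i-\sum_jG_{ij}+\sum_lG_{li}.$$
Each $y_i$ lies between $r_i$ and $v_i$. Choose $G$ to minimize $\sum_ip_iy_i^2$. For $p_i>0$, the derivative in $G_{ij}$ is $2(y_j-y_i)$. Therefore
$$G_{ij}>0\ \Rightarrow\ r_i>y_i\ge y_j>r_j,\qquad\quad G_{ij}<F_{ij}\ \Rightarrow\ y_i\le y_j.\tag{4}$$
The strict inequalities hold because sources only lose mass and sinks only gain it.

Let $f$ be nondecreasing and convex, with right derivative $f'$. By convexity and (4),
$$\sum_{p_i>0}p_i\{f(v_i)-f(y_i)\}\ge\sum_{i,j:\,p_i>0}(F_{ij}-G_{ij})\{f'(y_j)-f'(y_i)\}\ge0.$$
Monotonicity and Jensen's inequality give $\sum_ip_if(v_i)\le E_0f(W)$. Hence $\sum_ip_if(y_i)\le E_0f(W)$.

**Step 3: swapping.** When $G_{ij}>0$ and $p_i>0$, put $A_{ij}=G_{ij}/(r_i-r_j)$. Otherwise put $A_{ij}=0$, and omit the corresponding terms below. Relabel units at random as follows.

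- A unit at a source $i$ with $p_i>0$ receives label $j$ with probability $A_{ij}/p_i$.
- A unit at a sink $j$ receives label $i$ with probability $A_{ij}/p_j$.
- A unit at a source $i$ with $p_i=0$ receives label $j$ with probability $G_{ij}/q_i$.
- With the remaining probability, a unit keeps its label.

These probabilities are valid. In the third case they sum to one. In the first two cases, whenever the sums are nonzero, (4) gives
$$\sum_jA_{ij}\le\frac{\sum_jG_{ij}}{r_i-y_i}=p_i,\qquad\sum_iA_{ij}\le\frac{\sum_iG_{ij}}{y_j-r_j}=p_j.$$

Let $Z$ be the new label. Each swap moves the same control mass in both directions, so $Z$ has control law $(p_i)$. The net treated mass moved from $i$ to $j$ is $G_{ij}$, so $Z$ has treated law $(p_iy_i)$. Thus $r_d=y_Z\preceq W$.

The swaps change the weighted control mean of $u$ from $\sum_ip_iy_iu_i$ to
$$\sum_ip_iy_iu_i-\sum_{i,j}A_{ij}(y_i-y_j)(u_i-u_j).$$
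Consequently
$$b(d,u)=\sum_{i,j}\{G_{ij}+A_{ij}(y_i-y_j)\}(u_i-u_j).$$
By (4), each coefficient in braces lies between $0$ and $2G_{ij}\le2F_{ij}$. The claim follows from (3). ∎

**Lemma 2 (Pooling).** *Let $M\ge1$, and suppose that $E_1(u-t)_+-ME_0(u-t)_+\le\varepsilon$ for every $t$. Then some representation has $r_d\le M$ and $b(d,u)\le\varepsilon$.*

*Proof.* Give a unit with $u=u_i$ a rank $S$ that is uniform on $(i-1,i)$. The points
$$(x(s),y(s))=\big(P(S\le s\mid T=0),\ P(S\le s\mid T=1)\big),\qquad0\le s\le k,$$
trace a polygonal path from $(0,0)$ to $(1,1)$. Let $s^*$ be the largest $s$ with $y(s)\ge Mx(s)$. Equality holds at $s^*$.

Pool $\{S\le s^*\}$ into one stratum. It is null or has weight $M$. Choose $t$ such that $u\ge t$ on this stratum and $u\le t$ outside it. Its contribution to $b(d,u)$ is $E_1(u-t)_+-ME_0(u-t)_+\le\varepsilon$.

Cut the rest of the path at the vertices of its least concave majorant, and make each piece a stratum. This part of the path starts on the line $y=Mx$ and stays below it, so every slope of the majorant is at most $M$. These slopes are the weights of the strata.

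In a stratum $H$ with weight $r_H$, the path lies below its chord. Hence, for every $t$,
$$P(H,\,u>t\mid T=1)\le r_H\,P(H,\,u>t\mid T=0),$$
with equality for $t<u_k$. Integrating in $t$ shows that $H$ contributes at most zero to $b(d,u)$. ∎

**Proof of Theorem 1.** In case (a), put $W=C|w|$ and $\ell_0=L(C)$. In case (b), put $W=C\|w\|_\infty$ and $\ell_0=\Lambda(C)$, and read "hinge" for "link" below. In both cases $E_0W\ge1$.

Fix $m\in\mathcal M$ and $\delta>0$, and let $u=\delta\lfloor m/\delta\rfloor$. For a link $\phi$, the link $\psi(x)=\phi(x-\delta)$ satisfies $\psi(m)\le\phi(u)\le\psi(m)+\delta$. Given $\ell>\ell_0$, choose $g\in\ell\mathcal M$ with $\psi(m)\le g\le C\psi(m)$. Then $wg\le W\phi(u)$, so
$$E_1\phi(u)-E_0[W\phi(u)]\le b(w,g)+\delta\le\ell B(w)+\delta.$$

Let $\ell\downarrow\ell_0$, and apply Lemma 1 in case (a) or Lemma 2 in case (b). Since $\operatorname{osc}(m-u)\le\delta$, we obtain a representation with
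$$r_d\preceq W,\qquad b(d,m)\le\beta_w+3\delta,\tag{5}$$
where $\beta_w$ is the bias bound claimed in the theorem. Let $\delta\downarrow0$ and apply Proposition 1. ∎

## Appendix C. Proof of Theorem 2: Lower Bounds

Theorem 1 gives the upper bounds. For a signed measure $\mu=\mu_+-\mu_-$, write $\mu(g)=\int g\,d\mu$ and $\|\mu\|_{\mathcal M}=\sup_{g\in\mathcal M}\mu(g)$.

**A finite witness.** Let $D\ge1$ and $0<\ell<L(D)$. There are $m\in\mathcal M$ and a link $\phi$ such that, with $h=\phi(m)$, no $g\in\ell\mathcal M$ satisfies $h\le g\le Dh$.

The functions in $\ell\mathcal M$ that satisfy these inequalities at $x_0$ form a compact set. The inequalities are therefore already infeasible on some finite subset of $\mathcal X$. On that subset, strictly separate the closed convex set $\ell\mathcal M$ from the compact box $[h,Dh]$. This gives a finitely supported $\mu$ with
$$\mu_+(h)-D\mu_-(h)>\ell\|\mu\|_{\mathcal M}.\tag{6}$$
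Since $\mathcal M$ contains all constants, $\mu$ has total mass zero.

Work on the support $S$ of $\mu$, and subtract $\min_Sh$ from $h$. This preserves (6). Both $S_0=\{h=0\}$ and $S_+=\{h>0\}$ are now nonempty. If $\ell<\Lambda(D)$, the same argument gives a witness with $h=(m-t)_+$ on $S$ for some $t$.

**The bounds on $\Pi_2$.** For $a>1$, define
$$\Gamma=\Big\{a-\frac{C^2(a-1)^2}{a}\Big\}\mu_+(h)-\Big\{\frac{C^2(a+1)^2}{a}-a\Big\}\mu_-(h).$$
We use two choices of $D$ and $a$.

- If $C=D=1$, then $\Gamma\to2\mu(h)$ as $a\to\infty$. Fix $a$ with $\Gamma>2\ell\|\mu\|_{\mathcal M}$.
- If $D=4C^2$, then $\Gamma\to\mu_+(h)-(4C^2-1)\mu_-(h)$ as $a\downarrow1$. Fix $a$ with $\Gamma>\ell\|\mu\|_{\mathcal M}$.

Rescale $\mu$ so that $P_1=a|\mu|$ is a probability measure. For $c>0$, define on $S$
$$r=r_0+h/c,\qquad P_0=P_1/r,\qquad w=r\,(1-\operatorname{sgn}(\mu)/a).$$
Here $r_0\in(0,1)$ is chosen to give $P_0$ total mass one. This is possible because the mass tends to infinity as $r_0\downarrow0$ and is below one at $r_0=1$. We have $w>0$ and $P_1-wP_0=\mu$. Thus $w$ is a weight with $B(w)=\|\mu\|_{\mathcal M}$.

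As $c\downarrow0$,
$$c\|r\|_2^2\to a|\mu|(h),\qquad c\|w\|_2^2\to\frac{(a-1)^2}{a}\mu_+(h)+\frac{(a+1)^2}{a}\mu_-(h)>0.$$

Both $m-h$ and $r$ are nondecreasing functions of $m$. By (1), every $d$ with $\|r_d\|_2\le C\|w\|_2$ satisfies
$$b(d,m)\ge b(d,h)=c\big(\|r\|_2^2-\|r_d\|_2^2\big)\ge c\big(\|r\|_2^2-C^2\|w\|_2^2\big).$$
The right side does not depend on $d$ and tends to $\Gamma$. The two choices above give $\Pi_2(1)\ge2L(1)$ and $\Pi_2(C)\ge L(4C^2)$.

**The bound on $\Pi_\infty$.** Take $D=C$ and $0<\ell<\Lambda(C)$, with witness $h=(m-t)_+$. Put
$$P_1=\mu_++\eta|\mu|,\qquad Q=\mu_-+\eta|\mu|.$$
By (6), we can choose $\eta>0$ so that $P_1(h)-CQ(h)>\ell\|\mu\|_{\mathcal M}$. Rescale $\mu$ so that $P_1$ and $Q$ are probability measures.

Let $P_0=cQ$ on $S_+$ and $P_0=P_1/r_0$ on $S_0$, where $r_0=P_1(S_0)/\{1-cQ(S_+)\}$. Let $w=dQ/dP_0$, so that $B(w)=\|\mu\|_{\mathcal M}$. For small $c$, we have $\|w\|_\infty=1/c$ and $r\ge r_0$, with $r=r_0$ on $S_0$. Every representation therefore has $r_d\ge r_0$, and
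$$b(d,m-h)=E_0[(r_d-r)(t-m)_+]\ge0.$$
If $r_d\le C\|w\|_\infty$, it follows that
$$b(d,m)\ge b(d,h)\ge P_1(h)-CQ(h)>\ell B(w).$$
Hence $\Pi_\infty(C)\ge\Lambda(C)$. ∎

## Appendix D. Proof of Theorem 3

**The variance bounds (2).** The coefficient of $\xi_i$ in $\hat\theta$ is $1/n+(W_i-\bar W)/(n-1)$. The expected sum of the squared coefficients is $1/n+\operatorname{Var}_0(W)/(n-1)\ge\|W\|_2^2/n$, which gives the lower bound.

For the upper bound, $\operatorname{Var}(\bar Y)\le2/n$. The sample covariance is a U-statistic with kernel $(W_1-W_2)(Y_1-Y_2)/2$. Its variance is at most $2/n$ times the second moment of the kernel, and hence at most $3\operatorname{Var}_0(W)/n$. Therefore $\operatorname{Var}(\hat\theta)\le\{4+6\operatorname{Var}_0(W)\}/n\le6\|W\|_2^2/n$.

**The minimax benchmark.** Let
$$\omega=\sup\{E_1m:m\in\mathcal M,\ E_0m^2\le1/n\}.$$
Constant functions show that $\omega\ge n^{-1/2}$, and bounded oscillation shows that $\omega<\infty$. For feasible $m$, the data laws under $m$ and $-m$ have Kullback–Leibler divergence at most $2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-2}/2$. Testing by the sign of $\hat\theta$ gives
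$$R_n^*\ge\omega^2/(4e^2).\tag{7}$$

**The balancing weights.** By compactness, some $m_\lambda\in\mathcal M$ maximizes
$$\Psi(m)=E_1m-E_0m-\operatorname{Var}_0(m)/(4\lambda).$$
Put
$$w_\lambda=1+(m_\lambda-E_0m_\lambda)/(2\lambda).\tag{8}$$
The first-order condition for $m_\lambda$ is
$$b(w_\lambda,m)\le b(w_\lambda,m_\lambda)\quad\text{for all }m\in\mathcal M.\tag{9}$$
For any weight $w$, completing the square gives
$$B(w)+\lambda\operatorname{Var}_0(w)\ge b(w,m_\lambda)+\lambda\operatorname{Var}_0(w)\ge\Psi(m_\lambda).$$
Both inequalities are equalities at $w_\lambda$, and the second is strict elsewhere. Thus (8) is the minimax balancing weight.

Take $\lambda=1/(n\omega)$. For $m\in\mathcal M$, put $x=\{n\operatorname{Var}_0(m)\}^{1/2}$. Centering and shrinking $m$ shows that $E_1m-E_0m\le\omega\max\{1,x\}$. Hence $\Psi(m)\le\omega(\max\{1,x\}-x^2/4)\le\omega$. It follows that
$$B(w_\lambda)\le\omega,\qquad\|w_\lambda\|_2^2\le1+n\omega^2\le2n\omega^2.$$

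**(i) implies (ii).** Apply Theorem 1(a) to this weight. By (2) and (7),
$$R_n(d)\le\{4L(C)^2+12C^2\}\omega^2\le16e^2\{L(C)^2+3C^2\}R_n^*,$$
and $16e^2<120$.

**(ii) implies (i).** Suppose that $L(D)=\infty$ for every $D$, and fix $\ell\ge1$. Use the construction for $\Pi_2$ in Appendix C with $C=\ell$ and $D=4\ell^2$. It gives a fixed $m\in\mathcal M$ and $\Gamma>0$ such that $B(w)\le\Gamma/\ell$ and $\|w\|_2\to\infty$ as $c\downarrow0$. For small $c$, every representation satisfies
$$b(d,m)\ge\Gamma/2\qquad\text{or}\qquad\|r_d\|_2>\ell\|w\|_2.$$

Take $n=\lceil\ell^2\|w\|_2^2/\Gamma^2\rceil$, with $c$ small enough that $n\ge2$. By (2), $R_n^*\le R_n(w)\le7\Gamma^2/\ell^2$. Also by (2), the risk of every representation at $m$ is at least
$$\min\{\Gamma^2/4,\ \ell^2\|w\|_2^2/n\}=\Gamma^2/4.$$
The ratio is at least $\ell^2/28$, and $\ell$ is arbitrary. ∎

## Appendix E. Proof of Theorem 4

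Let $\psi$ be a link. On the bounded range of $m_\lambda$, the function $x-\psi(x)$ agrees with a link up to a constant. Hence $m_\lambda-\psi(m_\lambda)\in\mathcal M$, and (9) gives $b(w_\lambda,\psi(m_\lambda))\ge0$.

Let $V=w_\lambda(X)$, which by (8) is an increasing affine function of $m_\lambda$. Let $\nu_0$ and $\nu_1$ be its control and treated laws, and let $\rho=d\nu_1/d\nu_0$. The signed measure $(\rho(x)-x)\nu_0(dx)$ has total mass zero, and we have just shown that it gives a nonnegative integral to every nondecreasing Lipschitz function. Its positive part therefore stochastically dominates its negative part. The quantile coupling $F(dx,dy)$ of these two parts is supported on
$$\rho(x)>x\ge y>\rho(y).$$

Call $x$ a source if $\rho(x)>x$, and $y$ a sink if $\rho(y)<y$. A unit at a source $V=x$ receives the label $Z=y$ according to the subprobability kernel
$$\frac{\rho(x)-x}{\rho(x)-y}\,F(dy\mid x).$$
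Every other unit keeps $Z=V$. The control mass moved is $A(dx,dy)=F(dx,dy)/(\rho(x)-y)$, and the treated mass moved is $\rho(x)A(dx,dy)$.

On the sinks, the treated law of $Z$ minus $y$ times its control law equals
$$(\rho(y)-y)\nu_0(dy)+F(\mathbb R,dy)=0.$$
Thus $r_d=Z$ on the sinks. No mass arrives at any other label, so $r_d=\rho(Z)$ elsewhere.

It follows that $r_d=V$ for every unit that does not start at a source. For a unit at a source $x$, the expected weight is
$$\rho(x)-\int(\rho(x)-y)\,\frac{\rho(x)-x}{\rho(x)-y}\,F(dy\mid x)=x.$$
The relabeling depends on $X$ only through $V$, so $E_0[r_d\mid X]=V$. ∎

## Appendix F. Proof of Theorem 5

Let $m_1,\dots,m_J\in\mathcal M$ be the net, shifted to take values in $[0,1]$, and let $u_j=\delta\lfloor m_j/\delta\rfloor$. Put
$$k=\lfloor1/\delta\rfloor+2,\qquad\gamma=\{\delta/(2M)\}^2,\qquad\zeta=\gamma/k.$$
Let $\mathcal Q_j$ be the set of random maps from $u_j$ to $\{1,\dots,k\}$ whose transition probabilities are all at least $\zeta$.

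**Each $\mathcal Q_j$ contains a good score.** Fix a pair $(w,C)$ from the definition of $\beta$. By (5), some random map of $u_j$ with at most $k$ labels has $\|r_d\|\le M$ and $b(d,m_j)\le\beta_w+3\delta$. With probability $\gamma$, replace its label by a uniform one. The result lies in $\mathcal Q_j$, and by Fact 3 its overlap is no worse.

Let $p_z$ and $q_z$ be the control and treated probabilities of label $z$ before the replacement. For $p_z>0$, the control mean of $m_j$ in stratum $z$ changes by at most
$$\frac{\gamma/k}{(1-\gamma)p_z+\gamma/k}\le\sqrt{\frac{\gamma}{kp_z}}.$$
The treated law of the label changes by at most $\gamma$ in total variation. By the Cauchy–Schwarz inequality, the imbalance therefore changes by at most
$$\gamma+\sum_{p_z>0}q_z\sqrt{\frac{\gamma}{kp_z}}\le\gamma+M\sqrt\gamma\le\delta.$$
So $\mathcal Q_j$ contains a score with $\|r_d\|\le M$ and $b(d,m_j)\le\beta_w+4\delta$.

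**Estimation.** Put $\eta=\delta\zeta^2/(8k^2)$. Estimate every $P_t(u_j=v)$ and $E_t[m_l;u_j=v]$ by a sample average. By Hoeffding's inequality, all errors are at most $\eta$ with probability at least $1-\alpha$, provided that
$$N\ge\frac{1}{2\eta^2}\log\frac{4kJ(J+1)}{\alpha}.$$
The stated sample size suffices for this. We work on this event.

For any $d\in\mathcal Q_j$, the quantities $p_z$, $q_z$, $a_z=E_0[m_l;Z=z]$ and $E_1m_l$ are estimated within $k\eta$. All lie in $[0,1]$, and both $p_z$ and its estimate are at least $\zeta$. Each of $q_z/p_z$, $q_z^2/p_z$ and $q_za_z/p_z$ is therefore estimated within $3k\eta/\zeta^2$. Hence the empirical versions of $\|r_d\|$ and of
$$b(d,m_l)=E_1m_l-\sum_zq_za_z/p_z$$
are accurate to $\delta/2$. For $\|r_d\|_2$, this uses that the norm and its estimate are both at least one.

**The procedure.** Let $\hat b$ denote empirical imbalance. Choose $d_j\in\mathcal Q_j$ to minimize $\hat b(d_j,m_j)$, subject to the empirical norm being at most $M+\delta/2$. The previous two steps give
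$$\|r_{d_j}\|\le M+\delta,\qquad\hat b(d_j,m_j)\le\beta+9\delta/2.$$
Return the mixture $d$ of $d_1,\dots,d_J$ that minimizes $\max_l\hat b(d,m_l)$. It satisfies $\|r_d\|\le M+\delta$.

Every convex combination $\bar m$ of the net lies in $\mathcal M$, and so is within $\delta$ in oscillation of some $m_j$. Fact 1, applied to the empirical distributions, gives $\hat b(d_j,\bar m)\le\beta+11\delta/2$. By the minimax theorem for matrix games, $\max_l\hat b(d,m_l)\le\beta+11\delta/2$. Passing to the population adds at most $\delta/2$, and passing from the net to $\mathcal M$ adds at most $\delta$. Thus $B(d)\le\beta+7\delta$. ∎
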